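\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{The Stone Is a One-Way Function: Limits of Seed-Based Private Fine-tuning Over Wireless Networks Under Pointwise Low Effective Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeroth-Order (ZO) federated fine-tuning promises a communication cost that does not grow with the model dimension $d$. The server broadcasts a seed, the clients return a scalar over the air, and receiver noise provides privacy. We ask when this promise can be kept. The task is to halve the optimality gap of a smooth Polyak-\L ojasiewicz loss, an average of Lipschitz local losses, whose Hessian has bounded trace and Frobenius norm at each point. All shared randomness is charged to the downlink. Our main result concerns polynomial-time protocols and losses computable by polynomial-size circuits, with the problem constants fixed and mildly restricted. If one-way functions secure against circuits exist, then a constant number of channel uses, a constant privacy budget and $O(d^\delta)$ downlink bits suffice for every $\delta>0$. Conversely, any successful protocol, ZO or not, with $o(d/\log^3d)$ downlink bits yields such a one-way function, provided its uplink capacity or its privacy budget is $O(\log d)$. For losses of unrestricted complexity we prove a tradeoff among uplink, downlink and privacy. An explicit ZO protocol attains it up to logarithmic factors for convex losses, and up to a further factor of the condition number otherwise.
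\end{abstract}

\section{Introduction}
Federated Learning (FL) of Large Language Models (LLMs) at the wireless edge is limited by bandwidth, device memory and privacy. Cai \emph{et al.} \cite{cai} proposed \emph{pAirZero} to address all three at once. In each round the server sends a seed, which a pseudorandom number generator (PRNG) expands into a direction in $\mathbb R^d$. The clients measure the slopes of their losses along it with two forward passes. The channel adds the slopes, and its noise hides each of them. If the Hessian has low effective rank, the number of rounds should not depend on $d$ either.

This argument uses two different objects. The communication count refers to a short seed, while the convergence proof refers to a truly Gaussian vector. The same substitution is common in seed-based fine-tuning \cite{decomfl}. Three questions follow.
\begin{itemize}
\item \textbf{Communication:} What does fine-tuning cost when the seeds are counted?
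\item \textbf{Memory:} Do forward passes lose anything against protocols with unlimited local resources?
\item \textbf{Privacy:} Is a dimension-free privacy cost compatible with a short downlink?
\end{itemize}

We study the task of halving the optimality gap of a smooth Polyak-\L ojasiewicz (PL) loss with Lipschitz local losses. The effective rank is at most $r$ at each point, but the curved directions may change from point to point. This differs from the neighborhood condition in \cite{cai}; see Remark~\ref{rem:scope}. The converse results need a condition number $\kappa\ge18$ and a local Lipschitz constant that is not too small, as specified in \eqref{eq:nondeg}. The contributions are the following.
\begin{itemize}
\item \textbf{Equivalence with One-Way Functions:} Fix all constants except $d$, and consider efficient protocols and losses. Fine-tuning with $O(1)$ channel uses, privacy budget $O(1)$ and $O(d^\delta)$ downlink bits, for any fixed $0<\delta<1$, is possible if and only if one-way functions secure against circuits exist (Theorem~\ref{thm:owf}). Even $o(d/\log^3d)$ downlink bits imply their existence, whereas $O(d\log^2d)$ bits suffice unconditionally. The exponent of $d$ is therefore $0$ or $1$, and cryptography decides which.
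\item \textbf{The Unconditional Tradeoff:} Let a protocol use $T$ channel uses, $D$ downlink bits and privacy budget $\rho$. Let $n$ be the squared number of clients, normalized as in \eqref{eq:n}. For arbitrary convex losses the task is feasible, up to logarithmic factors, exactly when
\[
\min\{T,D,n\rho\}\cdot\min\{D,d\}\gtrsim d\,r\kappa .
\]
Here $r\kappa\le d$, $n\ge1$, $n\rho\ge1$, and each client has energy at least $\rho/2$ (Corollary~\ref{cor:law}). For non-convex losses the two bounds differ by a further factor $\kappa$.
\item \textbf{An Explicit Forward-Only Protocol:} The converse allows unlimited memory and computation. The matching protocol uses loss values only, one channel use per round and no artificial privacy noise. Its PRNG is a random polynomial over a finite field (Theorem~\ref{thm:ach}).
\end{itemize}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} describes the protocol. Section~\ref{sec:an} gives the unconditional bounds and Section~\ref{sec:owf} the equivalence. Section~\ref{sec:end} concludes, and the Appendix contains the longer proofs.

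\section{Related Works}\label{sec:rel}
\subsection{Communication-Efficient FL}
CORE \cite{core} compresses gradients by projecting them on shared Gaussian vectors. FedKSeed \cite{fedkseed} and DeComFL \cite{decomfl} exchange only seeds and scalars, and \emph{pAirZero} \cite{cai} aggregates the scalars over the air. In communication complexity, Newman's theorem \cite{newman} replaces shared randomness by a seed logarithmic in the input length. That does not settle our question. The input here is a function on $\mathbb R^d$, and even for losses with short descriptions, Newman's table of random strings is larger than the descriptions it must handle.

\subsection{Memory-Efficient FL}
MeZO \cite{mezo} applies the two-point estimator of Spall \cite{spall} to LLMs and regenerates its directions from seeds. Its analysis bounds the Hessian by a single low-trace matrix on a large ball. Yue \emph{et al.} \cite{yue} introduced a pointwise trace-norm condition, and Akiyama \cite{akiyama} proved that it gives dimension-free rates for ideal Gaussian directions. Peng \emph{et al.} \cite{peng} showed that deterministic ZO methods cannot fully exploit a low curvature trace. Those results count function evaluations. Our converses count communication and apply to any algorithm.

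\subsection{Differentially Private FL}
Liu and Simeone \cite{liu} showed that channel noise can supply privacy. DPZero \cite{dpzero} obtains a nearly dimension-free privacy cost by perturbing one scalar per step, again with ideal directions. We quantify the shared randomness that such a privacy cost requires under a pointwise curvature bound.

\subsection{Pseudorandomness}
One-way functions yield pseudorandom generators \cite{hill}, which gives the easy half of our equivalence. For the other half we borrow the idea of turning an inverter into a statistical test \cite{goldreich90}. Naor and Yogev \cite{naor} proved an equivalence in this spirit for Bloom filters. Our test must also be a smooth PL loss of low effective rank, and the protocol is allowed to query it. Lemma~\ref{lem:ind} adapts an idea from generators for polynomial threshold functions \cite{kane}: after Gaussian smoothing, a small step only has to match finitely many Gaussian moments.

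\section{System Model}\label{sec:model}
Throughout, $\|\cdot\|$ is the Euclidean norm, $g\sim\mathcal N(0,\mathbf I_d)$, and $C$ denotes absolute constants that may differ between occurrences.

\subsection{Learning Model}
Client $k\in\{1,\dots,K\}$ holds a \emph{local loss} $F_k:\mathbb R^d\to\mathbb R$, which is $G$-Lipschitz and has a $KL$-Lipschitz gradient. The global loss is $F=\frac1K\sum_kF_k$, with $F^*=\inf F>-\infty$. The pretrained model is the origin, and $F(0)-F^*\le\Delta$. A protocol \emph{succeeds} on an instance $(F_1,\dots,F_K)$ if its output $\hat w$ satisfies
\[
\PP\big(F(\hat w)-F^*\le\Delta/2\big)\ge3/4 .
\]

\subsection{Communication Model}
The uplink is a real Gaussian multiple-access channel with unit gains, as obtained after channel inversion. In use $t=1,\dots,T$ the server receives
\[
\textstyle y^{(t)}=\sum_{k=1}^Kx_k^{(t)}+\xi^{(t)},
\]
where the $\xi^{(t)}$ are independent $\mathcal N(0,1)$ variables. Every client obeys $\sum_t(x_k^{(t)})^2\le E$ in every execution. The \emph{uplink capacity} is
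\[
C_{\rm up}=\tfrac T2\ln(1+K^2E/T).
\]
Before, between and after the channel uses, the server broadcasts bits without error. Together they form a string $s\in\{0,1\}^D$, where $D\ge1$.

Every party has private coins. A client's signal may be any function of its loss, its coins and the bits broadcast so far. The server's bits may be any function of its coins and the outputs received so far. Any device that follows the broadcast must be able to build the final model, so $\hat w=W(s)$ for a fixed map $W$. The PRNG is part of $W$. There is no other shared randomness, and the protocol is fixed before the instance.

\subsection{Privacy and Computation}
\begin{definition}[Concentrated privacy \cite{bun}]
A protocol is $\rho$-zCDP if, whenever one local loss is replaced by another, the two laws of the server's view have R\'enyi divergence of order $\alpha$ at most $\rho\alpha$, for all $\alpha>1$. We allow $\rho=\infty$.
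\end{definition}
For sums with Gaussian noise, $\rho$ is the quantity that \cite{cai} bounds by $R_{\sf dp}(\epsilon,\delta)$.

\begin{definition}[Efficiency]\label{def:eff}
A protocol, indexed by $d$, is \emph{efficient} if the parties, the map $W$ and the numbers $T,E,D$ are given by algorithms running in time $\mathrm{poly}(d)$. Loss values and channel outputs are read to $\mathrm{poly}(d)$ bits. A sequence of instances is \emph{efficient} if circuits of size $\mathrm{poly}(d,N)$ compute each $F_k(w)$ within $1/N$ for all $w$ with $N$-bit fixed-point entries.
\end{definition}
The two polynomials are unrelated. Evaluating the loss may thus cost more than running the PRNG, as it does for an LLM.

\section{Dithered Sign Descent: Private Fine-tuning with Counted Seeds}\label{sec:alg}
\subsection{Memory-efficient Gradient Estimation}
Fix integers $\ell\ge2$ and $q$ with $2^q\ge d$. Cut $\mathbb R$ into $2^q$ intervals of equal standard Gaussian mass, labeled by the field $\mathbb F_{2^q}$. A seed is a uniformly random polynomial of degree less than $2\ell$ over this field, and takes $2\ell q$ bits. Its values at $d$ fixed points are $2\ell$-wise independent uniform labels. The direction $z\in\mathbb R^d$ lists the Gaussian medians of the corresponding intervals.

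At the current model $w$, client $k$ draws private standard Gaussian vectors $g_{k,1},\dots,g_{k,J}$. It sets $w_{k,i}=w+\sigma g_{k,i}$ and computes
\begin{equation}\label{eq:p}
p_k=\frac1J\sum_{i=1}^J\frac{F_k(w_{k,i}+\mu z)-F_k(w_{k,i}-\mu z)}{2\mu}.
\end{equation}
We call $\sigma g_{k,i}$ the \emph{dither}. Because of it, the clients descend on the smoothed loss $F_\sigma(w)=\E F(w+\sigma g)$.

\begin{remark}[Memory]
The direction is regenerated coordinate by coordinate from the seed. The dither is never transmitted or added to the stored model. If the network reads each weight in only one layer, the two passes in \eqref{eq:p} can run side by side and discard the dither layer by layer.
\end{remark}

\subsection{Communication-efficient Gradient Aggregation}
Client $k$ clips $p_k$ to $[-\gamma,\gamma]$ and transmits the result with gain $c$. The server broadcasts the sign of what it receives, as shown in Algorithm~\ref{alg}. The one-bit update follows \emph{Sign-pAirZero} \cite{cai}, but the sign is taken only after aggregation.

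\begin{algorithm}[t]
\caption{Dithered sign descent}\label{alg}
\begin{algorithmic}[1]
\State $w^{(0)}\gets0$
\For{$t=1,\dots,T$}
\State the server broadcasts a fresh seed, which defines $z^{(t)}$
\State client $k$ evaluates \eqref{eq:p} at $w^{(t-1)}$
\State client $k$ sends $x_k^{(t)}=c\cdot\mathrm{clip}_\gamma(p_k)$
\State the server broadcasts $b^{(t)}=\mathrm{sign}(y^{(t)})$
\State $w^{(t)}\gets w^{(t-1)}-\eta\,b^{(t)}z^{(t)}$
\EndFor
\State \Return $\hat w=w^{(T)}$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy-preserving Gradient Sharing}
\begin{lemma}[Privacy and Energy]\label{lem:priv}
However the directions are generated, Algorithm~\ref{alg} uses energy at most $Tc^2\gamma^2$ and is $2Tc^2\gamma^2$-zCDP.
\end{lemma}
\begin{proof}
Fix all coins and the past outputs. Replacing one loss moves the mean of $y^{(t)}$ by at most $2c\gamma$. A unit-variance Gaussian mechanism of this sensitivity is $2c^2\gamma^2$-zCDP, and the parameters add under adaptive composition \cite{bun}.
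\end{proof}

\section{Convergence and Converse Analysis}\label{sec:an}
An instance is \emph{admissible} if it meets the next three assumptions, where $0<M\le L$ and $r\ge1$.

\begin{assumption}[Smoothness]\label{a1}
$\nabla F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[PL property up to level $\Delta$]\label{a2}
For all $w$, $\|\nabla F(w)\|^2\ge2M\min\{F(w)-F^*,\Delta\}$.
\end{assumption}
\begin{assumption}[Pointwise effective rank]\label{a3}
For almost all $w$, $|\tr\nabla^2F(w)|\le rL$ and $\|\nabla^2F(w)\|_{\rm F}^2\le rL^2$.
\end{assumption}

The cap in Assumption~\ref{a2} makes the PL property compatible with bounded gradients. Assumption~\ref{a3} follows from the trace-norm bound $\|\nabla^2F\|_*\le rL$ of \cite{yue,akiyama}, and the two agree for convex $F$. We write
\begin{equation}\label{eq:n}
\kappa=L/M,\quad n=K^2M\Delta/G^2,\quad m=\lceil\sqrt{18n}\,\rceil .
\end{equation}
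We put $\kappa_0=1$ when only convex $F$ are considered, and $\kappa_0=\kappa$ otherwise.

The first step shows that, after dithering, bounded independence is enough to control the curvature along a step.

\begin{lemma}[Bounded Independence After Dithering]\label{lem:ind}
Let Assumptions~\ref{a1} and \ref{a3} hold. Let $\eta^2\le\sigma^2/50$, $q\ge1$ and $\ell\ge\max\{2,20qd\eta^2/\sigma^2\}$. If $\tilde z$ has $2\ell$-wise independent $\mathcal N(0,1)$ entries, then for every $w$,
\begin{multline*}
\E\big|F_\sigma(w+\eta\tilde z)-F_\sigma(w)-\eta\nabla F_\sigma(w)^\top\tilde z\big|\\
\le3rL\eta^2+2G\sigma2^{-\ell}+3G\eta\sqrt d\,e^{-q/8}.
\end{multline*}
\end{lemma}
\begin{proof} See Appendix~\ref{pf:ind}. \end{proof}

The step size will be proportional to $1/T$. Each seed then needs about $d/T^2$ bits, and all seeds together need about $d/T$.

\begin{theorem}[Achievability]\label{thm:ach}
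Let $0<\beta\le1/4$ and $T\ge C\beta^{-4}r\kappa$. Put
\[
\Lambda_0=\ln\big((3+G/\sqrt{M\Delta})/\beta\big),\qquad\Lambda=\Lambda_0+\ln(dT).
\]
With the parameters chosen in the proof, Algorithm~\ref{alg} attains $F(\hat w)-F^*\le\Delta/3$ with probability at least $1-\beta$ on every admissible instance. Its costs satisfy
\[
\rho=2E\le\frac{C\Lambda_0T}{\beta n},\qquad
D\le C\Lambda^2\Big(T+\frac{\kappa_0\,d\,r\kappa}{\beta^4\,T}\Big).
\]
The accuracy guarantee also holds when the $d$ labels of each direction are fully independent.
\end{theorem}
\begin{proof} See Appendix~\ref{pf:ach}. \end{proof}

After a successful run, the assumptions hold at $\hat w$ with $\Delta/2$ in place of $\Delta$. Hence $S$ runs with $\beta=1/(4S)$ reduce the gap to $2^{-S}\Delta$ with probability at least $3/4$.

For the converse results we assume
\begin{equation}\label{eq:nondeg}
\kappa\ge18,\qquad G^2\ge18M\Delta .
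\end{equation}
The second condition is mild, because Assumption~\ref{a2} already forces $G^2\ge2M(F(0)-F^*)$.

\begin{theorem}[Converse for All Protocols]\label{thm:conv}
Assume \eqref{eq:nondeg}. If a $\rho$-zCDP protocol succeeds on every admissible instance with convex local losses, then
\[
\big(1+\min\{C_{\rm up},m^2\rho,D\}\big)\min\{D,d\}\ge2^{-11}d\min\{r\kappa,d\}.
\]
\end{theorem}
\begin{proof} See Appendices~\ref{pf:tools} and \ref{pf:conv}. \end{proof}

\begin{corollary}[Uplink-Downlink-Privacy Tradeoff]\label{cor:law}
Assume \eqref{eq:nondeg}, $r\kappa\le d$, $n\ge1$, $n\rho\ge1$ and $E\ge\rho/2$. Put
\[
V=\min\{T,D,n\rho\}\cdot\min\{D,d\}.
\]
For a protocol within the budgets $(T,E,D,\rho)$ to succeed on all admissible instances, or on all convex ones, it is necessary that $V\ge dr\kappa/(C\ln(2+K^2E))$. It is sufficient that $V\ge C\Lambda^4\kappa_0\,dr\kappa$, with $\Lambda$ evaluated at $\beta=1/4$.
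\end{corollary}
\begin{proof}
Let $U=\min\{T,D,n\rho\}\ge1$. Since $m^2\le28n$, the first factor in Theorem~\ref{thm:conv} is at most $CU\ln(2+K^2E)$. This proves necessity.

For sufficiency, apply Theorem~\ref{thm:ach} with $T'=\lfloor U/(C_1\Lambda^2)\rfloor$ rounds. If $C_1$ is a large constant, the privacy and energy budgets are met, and the first downlink term is at most $D/2$. If the constant in the hypothesis is large compared with $C_1$, then $T'\ge C\beta^{-4}r\kappa$, and the second downlink term is at most $\min\{D,d\}/2$.
\end{proof}

Up to logarithmic factors, for convex losses, $T\approx r\kappa$ channel uses require and allow $D\approx d$. With a large enough privacy budget, the least total cost $T+D$ is $\sqrt{dr\kappa}$. A budget $n\rho\approx r\kappa$ forces $D\gtrsim d$ however long the uplink is.

\begin{remark}[Scope]\label{rem:scope}
The hard loss depends on the protocol. We do not claim that LLM losses defeat common PRNGs. Nor does Theorem~\ref{thm:conv} contradict \cite{cai,mezo}, where one matrix must dominate the Hessian on a ball of radius proportional to $d$. It does show that the radius matters. When $D$ is polylogarithmic in $d$, the hard loss has such a matrix on every ball of radius $\sqrt d/\mathrm{polylog}(d)$; see Remark~\ref{rem:extra}.
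\end{remark}

\section{Closing the Dimension Gap via One-Way Functions}\label{sec:owf}
The loss behind Theorem~\ref{thm:conv} sums over all $2^D$ broadcasts, so it is expensive to evaluate. Real losses are efficient, and one may hope that this alone rescues short seeds. We now determine when it does.

A \emph{one-way function} is a polynomial-time function $\phi$ on bit strings such that every polynomial-size circuit family finds a preimage of $\phi(x)$, for uniform $x$, with negligible probability. We call a protocol \emph{sound} if it is efficient and, on every efficient sequence of admissible instances, it succeeds for all large $d$.

\begin{theorem}[Equivalence]\label{thm:owf}
Fix $K,G,L,M,\Delta,r$ satisfying \eqref{eq:nondeg}, and let $d\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] One-way functions exist.
\item[(b)] For every $\delta>0$ there is a sound protocol with $D=O(d^\delta)$ whose $T$, $E$ and $\rho$ do not depend on $d$.
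\item[(c)] There is a sound protocol with $D=o(d/\log^3d)$ that has $C_{\rm up}=O(\log d)$ or $\rho=O(\log d)$.
\end{enumerate}
In (b) one can take $T\le Cr\kappa$ and $\rho=2E\le C\Lambda_0r\kappa/n$, with $\Lambda_0$ evaluated at $\beta=1/8$.
\end{theorem}
\begin{proof} See Appendices~\ref{pf:tools} and \ref{pf:owf}. \end{proof}

The main implication is (c)$\Rightarrow$(a). Without one-way functions, one can recognize a noisy copy of a model that the protocol could have produced. Averaging this recognizer over Gaussian noise of random variance gives a smooth function of small Hessian trace. We use it to raise the loss at the protocol's outputs while preserving the PL property.

There is a circularity to resolve. The recognizer works only on average, and the clients can query the loss to search for its mistakes. However, a small uplink capacity or privacy budget keeps the broadcast close to one fixed distribution. The clients therefore cannot steer the server toward those mistakes.

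\begin{remark}[Role of cryptography]
The privacy guarantee in (b) is unconditional, by Lemma~\ref{lem:priv}, and the seed is public. The one-way function is needed for \emph{convergence}.
\end{remark}

\begin{remark}[Smaller classes]\label{rem:small}
The loss built for (c)$\Rightarrow$(a) need not be convex. If soundness is required only when $\|\nabla^2F\|_*\le rL$, the theorem holds with $D=o(\sqrt d/\log^3d)$ in (c); see the end of Appendix~\ref{pf:owf}. For convex losses we prove a weaker consequence. Soundness with $(1+\min\{C_{\rm up},m^2\rho,D\})D=o(d)$ implies $\mathsf{NP}\not\subseteq\mathsf{P/poly}$; see Remark~\ref{rem:extra}.
\end{remark}

\section{Concluding Remarks}\label{sec:end}
Under a pointwise effective-rank condition, the seed is an essential resource in private over-the-air fine-tuning. For arbitrary convex losses, a forward-only protocol that relies on channel noise for privacy is optimal up to logarithmic factors, but its total communication grows with $d$. For efficient PL losses, a dimension-free uplink and privacy budget can be combined with $d^\delta$ downlink bits exactly when one-way functions exist. Three questions remain open: the factor $\kappa$ for non-convex losses in Corollary~\ref{cor:law}, the equivalence for convex losses, and the equivalence when both $C_{\rm up}$ and $\rho$ are superlogarithmic.

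\appendix

\subsection{Proof of Lemma~\ref{lem:ind}}\label{pf:ind}
Put $\tau=rL$. The heat equation and Assumption~\ref{a3} give $|F_\sigma-F|\le\tau\sigma^2/2$. The function $\varphi=F_\sigma-F$ has a $2L$-Lipschitz gradient, so $\|\nabla\varphi\|^2\le4L(\varphi-\inf\varphi)$. Hence
\begin{equation}\label{eq:heat}
|F_\sigma-F|\le\tau\sigma^2/2,\qquad\|\nabla F_\sigma-\nabla F\|^2\le4L\tau\sigma^2 .
\end{equation}
The function $f=F_\sigma$ inherits Assumptions~\ref{a1} and \ref{a3}, so \eqref{eq:heat} also applies to $f$ and its smoothing $f_\eta$. Define
\[
Q(z)=f(w+\eta z)-f(w)-\eta\nabla f(w)^\top z .
\]

\emph{Gaussian directions.} By \eqref{eq:heat}, $|\E Q(g)|\le\tau\eta^2/2$. Two applications of the Gaussian Poincar\'e inequality (compare \cite{akiyama}) give
\begin{align*}
\operatorname{Var}Q(g)&\le\eta^2\,\E\|\nabla f(w+\eta g)-\nabla f(w)\|^2\\
&\le\eta^2\big(\eta^2rL^2+\|\nabla f_\eta(w)-\nabla f(w)\|^2\big)\le5\tau^2\eta^4 .
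\end{align*}
Thus $\|Q(g)\|_{L^2}\le3\tau\eta^2$.

\emph{Polynomial approximation.} We have
\[
f(w+v)=\E\big[F(w+\sigma g)\,e^{g^\top v/\sigma-\|v\|^2/(2\sigma^2)}\big].
\]
Expanding the exponential in Hermite polynomials gives $f(w+v)=\sum_{j\ge0}f_j(v)$, where
\[
f_j(v)=\frac{\|v\|^j}{\sigma^jj!}\,\E\big[F(w+\sigma g)\,\mathrm{He}_j(g^\top v/\|v\|)\big]
\]
is a homogeneous polynomial of degree $j$. For $j\ge1$ the Hermite factor has mean $0$ and variance $j!$. Also $\operatorname{Var}F(w+\sigma g)\le G^2\sigma^2$. Cauchy--Schwarz and $j!\ge(j/e)^j$ yield
\begin{equation}\label{eq:fj}
|f_j(v)|\le G\sigma\big(e\|v\|^2/(j\sigma^2)\big)^{j/2}.
\end{equation}

Write $Q=Q_1+Q_2$ with $Q_1(z)=\sum_{j=2}^\ell f_j(\eta z)$, and let $j>\ell$. If $\|z\|^2\le qd$, the base in \eqref{eq:fj} at $v=\eta z$ is at most $e/20<1/4$. Therefore $|Q_2(z)|\le G\sigma2^{-\ell}$ for such $z$. Moreover $\E\|g\|^{2j}\le(d+2j)^j$, and
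\[
e(\eta^2/\sigma^2)(d/j+2)\le e(1/20+2/50)<1/4 .
\]
Therefore $\|Q_2(g)\|_{L^2}\le G\sigma2^{-\ell}$ as well.

\emph{Bounded independence.} The polynomial $Q_1^2$ has degree at most $2\ell$, so
\[
\|Q_1(\tilde z)\|_{L^2}=\|Q_1(g)\|_{L^2}\le3\tau\eta^2+G\sigma2^{-\ell}.
\]
The event $\|\tilde z\|^2\le qd$ thus contributes at most $3\tau\eta^2+2G\sigma2^{-\ell}$ to $\E|Q(\tilde z)|$. By Jensen's inequality over the coordinates, $\E e^{\|\tilde z\|^2/(4d)}\le\sqrt2$. The complementary event therefore has probability at most $\sqrt2e^{-q/4}$. Since $|Q(z)|\le2G\eta\|z\|$, Cauchy--Schwarz bounds its contribution by $3G\eta\sqrt d\,e^{-q/8}$. \qed

\subsection{Proof of Theorem~\ref{thm:ach}}\label{pf:ach}
Put $\tau=rL$, $a=\beta/54$, $\varepsilon=a\Delta$ and $\nu=\sqrt{M\varepsilon}$. Choose
\[
\sigma^2=\frac{\varepsilon}{4\tau\kappa_0},\qquad\eta=\frac{2\Delta}{a\nu T},\qquad c=\frac{32}{K\nu},
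\]
and let $\zeta=\varepsilon/(\eta T)=a^2\nu/2$. For $T\ge4r\kappa/a^4$ we have
\begin{equation}\label{eq:ratio}
\tau\eta^2\le\frac\varepsilon T,\qquad\frac{\eta^2}{\sigma^2}=\frac{16r\kappa\kappa_0}{a^4T^2}\le a^4\le\frac1{50}.
\end{equation}
Let $j\le C\Lambda_0$ be the least positive integer with $2G\sqrt j\,2^{-j}\le\zeta/4$. Set
\begin{gather*}
\gamma=2G\sqrt j,\quad J=\lceil16G^2/(K\zeta^2)\rceil,\quad q=\lceil C\Lambda\rceil\ge j,\\
\ell=q+\lceil20qd\eta^2/\sigma^2\rceil,\qquad\mu=\zeta/(8KLqd).
\end{gather*}
The energy is $Tc^2\gamma^2=4096jT/(an)$, and $D=T(2\ell q+1)$. With Lemma~\ref{lem:priv} and \eqref{eq:ratio}, this gives the stated costs. It remains to prove accuracy. Let $f=F_\sigma$.

\emph{Step 1: if $f(w)-F^*\ge4\varepsilon$, then $\|\nabla f(w)\|\ge\nu$.} By \eqref{eq:heat}, $|f-F|\le\varepsilon/8$, so $F(w)-F^*\ge3\varepsilon$. If $\kappa_0=\kappa$, then $\|\nabla F(w)\|\ge\sqrt6\,\nu$ and $\|\nabla f-\nabla F\|\le\nu$, which proves the claim.

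If $F$ is convex, follow its unit-speed gradient flow from $w$ until $F$ has dropped by $2\varepsilon$, and call the endpoint $w'$. Along the way $\|\nabla F\|\ge\sqrt2\,\nu$, so $\|w-w'\|\le\sqrt2\,\varepsilon/\nu$. Convexity of $f$ gives
\[
\|\nabla f(w)\|\,\|w-w'\|\ge f(w)-f(w')\ge7\varepsilon/4,
\]
and the claim follows again.

\emph{Step 2: the received signal.} Condition on the current model $w$ and put $v=\nabla f(w)$. For the analysis only, draw each $\tilde z_i$ independently from $\mathcal N(0,1)$ conditioned on the interval of $z_i$. Then $\tilde z$ has $2\ell$-wise independent $\mathcal N(0,1)$ entries. The bounded intervals have total length at most $3\sqrt q$, and on the two unbounded ones the mean distance to the median is at most $1$. Hence
\[
\E\|z-\tilde z\|\le5d\sqrt q\,2^{-q}.
\]
The Gaussian tail bound also gives $\|z\|^2\le4qd$. Write
\[
y/(Kc)=v^\top\tilde z+\mathrm{err}+\nu\xi/32 .
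\]
We claim that $\E|\mathrm{err}|\le\zeta$. Let $v_k=\frac1J\sum_i\nabla F_k(w_{k,i})$. It is independent of $(z,\tilde z)$ and has norm at most $G$. Clipping is $1$-Lipschitz, so $|\mathrm{err}|$ is at most the sum of four terms, each of mean at most $\zeta/4$.
\begin{itemize}
\item Replacing $p_k$ by $v_k^\top z$ costs at most $KL\mu\|z\|^2/2$.
\item Replacing $z$ by $\tilde z$ costs at most $G\|z-\tilde z\|$.
\item Removing the clip costs at most $\gamma\,\E(v_k^\top\tilde z/\gamma)^{2j}\le\gamma2^{-j}$ in mean, because moments of order $2j\le2\ell$ are Gaussian.
\item Replacing $\frac1K\sum_kv_k$ by its mean $v$ costs at most $G/\sqrt{KJ}$ in mean.
\end{itemize}

\emph{Step 3: one round.} Let $b=\mathrm{sign}(y)$ and $x=v^\top\tilde z+\mathrm{err}$. The noise $\xi$ is symmetric and independent of $x$, so $\E[bx]\ge0$. Also $bx\ge|x|-\nu|\xi|/16$. The second and fourth moments of $v^\top\tilde z$ are Gaussian, so H\"older's inequality gives $\E|v^\top\tilde z|\ge\|v\|/\sqrt3$. Since $1/\sqrt3-1/16>1/2$,
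\[
\E[b\,v^\top\tilde z]\ge\tfrac\nu2\mathbf 1\{\|v\|\ge\nu\}-2\zeta .
\]
With $Q$ as in Appendix~\ref{pf:ind},
\begin{multline*}
f(w-\eta bz)\le f(w)-\eta b\,v^\top\tilde z\\+|Q(\tilde z)|+|Q(-\tilde z)|+G\eta\|z-\tilde z\|.
\end{multline*}
Apply Lemma~\ref{lem:ind} to $\pm\tilde z$. We have $G\sigma T/\varepsilon\le GT/\nu$ and $G\eta T/\varepsilon=G/\zeta$, and both are at most $e^{C\Lambda}$. For a large enough constant in $q$, the exponentially small terms therefore total at most $\varepsilon/T$. Put $X_t=f(w^{(t)})-F^*\ge0$. Step 1 and \eqref{eq:ratio} now give
\begin{equation}\label{eq:drift}
\E[X_{t+1}\mid\text{past}]\le X_t-\frac{\eta\nu}2\mathbf 1\{X_t\ge4\varepsilon\}+\frac{9\varepsilon}T .
\end{equation}

\emph{Step 4: summation.} Let $\theta$ be the first $t$ with $X_t<4\varepsilon$. Sum \eqref{eq:drift} over $t<T$. Since $\eta\nu T/2=\Delta/a$ and $X_0+9\varepsilon\le2\Delta$, we get $\PP(\theta\ge T)\le2a$. Summing from time $\theta$ instead gives $\E[X_T\mathbf 1\{\theta<T\}]\le13\varepsilon$. By Markov's inequality,
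\[
\PP(X_T>\Delta/4)\le2a+52a=\beta .
\]
Outside this event, $F(\hat w)-F^*\le\Delta/4+\varepsilon/8\le\Delta/3$. Only $2\ell$-wise independence of the labels was used. \qed

\subsection{Two Lemmas for the Converse Results}\label{pf:tools}
Assume \eqref{eq:nondeg}, so that $m\le K$.

\begin{lemma}[Reference Law]\label{lem:ref}
Let $I$ be any one of $C_{\rm up}$, $m^2\rho$ and $D$. There is a law $\QQ$ on $\{0,1\}^D$ with the following property. On every instance with $F_k=0$ for all $k>m$, the law $\PP$ of $s$ satisfies $\mathrm{KL}(\PP\|\QQ)\le I$. In the first two cases, if the protocol is efficient, $\QQ$ can be sampled in polynomial time within total variation $2^{-2d}$.
\end{lemma}
\begin{proof}
For $I=D$, take the uniform law. For $I=m^2\rho$, run the protocol with all losses zero. A $\rho$-zCDP mechanism is $m^2\rho$-zCDP for groups of size $m$ \cite{bun}, and the KL divergence is the limit of the R\'enyi divergence as the order tends to $1$.

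For $I=C_{\rm up}$, feed the server independent $\mathcal N(0,\varsigma^2)$ inputs, with $\varsigma^2=1+K^2E/T$. Fix all coins. In the real execution, $x^{(t)}=\sum_kx_k^{(t)}$ is a function of the earlier outputs, and $\sum_t(x^{(t)})^2\le K^2E$. By the chain rule, the divergence between the two laws of the server's inputs is
\[
\sum_{t=1}^T\E\Big[\ln\varsigma+\frac{1+(x^{(t)})^2}{2\varsigma^2}-\frac12\Big]\le T\ln\varsigma=C_{\rm up}.
\]
Averaging over the coins and data processing give the bound. Both simulations need only the protocol's algorithms and rounded Gaussians, which can be sampled with exponentially small error.
\end{proof}

Let $R=\sqrt{\Delta/(2M)}$. Define the convex function $\psi$ by
\[
\psi(0)=0,\qquad\psi'(h)=4M\min\{\max\{h,0\},R\}.
\]
Thus $\psi(h)=2Mh^2$ on $[0,R]$, and $\psi(R)=\Delta$. Call a smooth $P:\mathbb R^d\to\mathbb R$ a \emph{penalty} if $P(0)=0$, $\|\nabla P\|\le1/2$, and everywhere
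\begin{equation}\label{eq:pen}
\max\Big\{\|\nabla^2P\|_{\rm op},\frac{\|\nabla^2P\|_{\rm F}}{\sqrt r},\frac{|\tr\nabla^2P|}{r}\Big\}\le\frac{\kappa}{8R}.
\end{equation}
For a penalty $P$ and a unit vector $u$, set
\begin{equation}\label{eq:hard}
F=\psi\circ h,\qquad h(w)=R+P(w)-u^\top w .
\end{equation}
Give the loss $(K/m)F$ to clients $1,\dots,m$ and the zero loss to the others.

\begin{lemma}[Penalties Defeat Protocols]\label{lem:pen}
This instance is admissible, and it is convex if $P$ is. Let $I$ and $\QQ$ be as in Lemma~\ref{lem:ref}, let $B\ge I+1$, and put $\alpha=\sqrt{8B/d}$. Suppose that
\begin{equation}\label{eq:block}
P(W(s))\ge\alpha\|W(s)\|-R/4
\end{equation}
outside a set of strings of $\QQ$-probability at most $e^{-8B}$. Then for some $u\in\{\pm d^{-1/2}\}^d$ the protocol does not succeed.
\end{lemma}
\begin{proof}
We have $1/2\le\|\nabla h\|\le3/2$ and $h(2Ru)\le0$. Hence $F^*=0$, $F(0)=\Delta$, and
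\[
\|\nabla F\|^2\ge\psi'(h)^2/4=2M\min\{F,\Delta\}.
\]
Also $\|\nabla F\|\le6MR=\sqrt{18M\Delta}$, so $(K/m)F$ is $G$-Lipschitz. The gradient of $F$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:hess}
\nabla^2F=\psi''(h)\nabla h\nabla h^\top+\psi'(h)\nabla^2P .
\end{equation}
The first term has rank at most one and norm at most $9M\le L/2$. By \eqref{eq:pen}, the operator norm, Frobenius norm and absolute trace of the second are at most $L/2$, $\sqrt rL/2$ and $rL/2$. So the instance is admissible. Convexity follows because $\psi$ is convex and nondecreasing.

For any two laws and any event $\mathcal A$, data processing gives the standard inequality
\begin{equation}\label{eq:fano}
\PP(\mathcal A)\le\frac{\mathrm{KL}(\PP\|\QQ)+\ln2}{\ln(1/\QQ(\mathcal A))}.
\end{equation}
Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Compare the real law of $(u,s)$ with the law in which $s\sim\QQ$ is independent of $u$. Their divergence is at most $I$.

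Under the second law, Hoeffding's inequality shows that $u^\top W(s)>\alpha\|W(s)\|$ has probability at most $e^{-d\alpha^2/2}=e^{-4B}$. By \eqref{eq:fano}, its real probability is at most $1/4$. In the same way, \eqref{eq:block} fails with real probability at most $1/8$. When neither happens, $h(\hat w)\ge3R/4$, and so $F(\hat w)\ge9\Delta/16$. For some $u$, the gap is therefore halved with probability at most $3/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{pf:conv}
Let $B=1+\min\{C_{\rm up},m^2\rho,D\}$ and $\alpha=\sqrt{8B/d}$. If $B>d/32$, then $D\ge B/2>d/64$, and the claim holds. So assume $\alpha\le1/2$, and suppose for contradiction that
\begin{equation}\label{eq:contra}
512\,B\min\{D,d\}\le dr\kappa .
\end{equation}
If $D\le d$, let $v_s=W(s)/\|W(s)\|$, with $v_s=0$ when $W(s)=0$. Put $\omega=R/(8D)$ and
\[
\textstyle P_0(w)=\omega\ln\big(2^{-D}\sum_se^{\alpha v_s^\top w/\omega}\big).
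\]
Let $\pi_s(w)$ be the softmax weights of this sum, and $\Sigma(w)=\sum_s\pi_s(w)v_sv_s^\top$. Then $0\preceq\nabla^2P_0\preceq(\alpha^2/\omega)\Sigma$ and $\tr\Sigma\le1$. If $D>d$, put instead
\[
P_0(w)=\sqrt{(R/8)^2+\alpha^2\|w\|^2}-R/8 .
\]
In both cases $P_0$ is smooth, convex and $\alpha$-Lipschitz, with $P_0(0)=0$. Moreover, for all $s$ and by \eqref{eq:contra},
\begin{gather*}
P_0(W(s))\ge\alpha\|W(s)\|-R/8,\\
\tr\nabla^2P_0\le8\alpha^2\min\{D,d\}/R\le r\kappa/(8R).
\end{gather*}

To control the operator norm, take the Moreau envelope
\[
P_1(w)=\min_v\Big\{P_0(v)+\frac{\|w-v\|^2}{2\lambda}\Big\},\qquad\lambda=\frac{8R}{\kappa}\le\frac R2 .
\]
It is smooth, convex and $\alpha$-Lipschitz, and $P_0-\lambda\alpha^2/2\le P_1\le P_0$. Its Hessian is $H(\mathbf I_d+\lambda H)^{-1}$, where $H$ is the Hessian of $P_0$ at the minimizing $v$. This matrix is positive semidefinite, with norm at most $\kappa/(8R)$ and trace at most $r\kappa/(8R)$. Its squared Frobenius norm is at most the product of these two bounds.

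Hence $P=P_1-P_1(0)$ is a convex penalty, and $P\ge P_1\ge P_0-R/16$. It satisfies \eqref{eq:block} for every $s$, so Lemma~\ref{lem:pen} gives a contradiction. \qed

\begin{remark}[Two further properties]\label{rem:extra}
Fix the problem constants and let $BD=o(d)$. For large $d$, the softmax $P_0$ is itself a penalty, and we may use it in \eqref{eq:hard}.

First, $\pi_s(w')\le e^2\pi_s(w)$ whenever $\|w'-w\|\le\omega/\alpha$. This radius has order $\sqrt d/(D\sqrt B)$. Since $\nabla P_0\nabla P_0^\top\preceq\alpha^2\Sigma$, \eqref{eq:hess} gives on that ball
\[
\nabla^2F(w')\preceq8Muu^\top+e^2M(8+32D)\alpha^2\,\Sigma(w).
\]
The right side has trace $(8+o(1))M$ and effective rank $1+o(1)$.

Second, suppose that $W$ is efficient and $\mathsf{NP}\subseteq\mathsf{P/poly}$. With an $\mathsf{NP}$ oracle one finds the largest exponent in $P_0$. Approximate counting \cite{stock} then estimates the sum, relative to its largest term, within a factor $1+1/N$ in randomized time $\mathrm{poly}(d,N)$. The convex hard instance is therefore efficient, and the protocol is not sound even on convex losses.
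\end{remark}

\subsection{Proof of Theorem~\ref{thm:owf}}\label{pf:owf}
We use two published facts, in their versions for circuits \cite{book}.
\begin{itemize}
\item If one-way functions exist, there are polynomial-time generators of any polynomial stretch whose output no polynomial-size circuit family distinguishes from uniform with non-negligible advantage \cite{hill}.
\item If they do not exist, then for every polynomial-time $\phi$ and every constant $C_1$, some polynomial-size circuit family inverts $\phi$ with probability at least $1-l^{-C_1}$ for infinitely many input lengths $l$. This is the contrapositive of Yao's hardness amplification \cite{yao}.
\end{itemize}

\emph{(a)$\Rightarrow$(b).} Take Theorem~\ref{thm:ach} with $\beta=1/8$, $T=\lceil Cr\kappa\rceil$ and fully independent labels. The labels take $Tdq=O(d\log d)$ bits. Replace these bits by the output of a pseudorandom generator on a broadcast seed of $\lceil d^\delta\rceil$ bits. Then $D=\lceil d^\delta\rceil+T$, and Lemma~\ref{lem:priv} gives the stated $E$ and $\rho$.

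The losses are Lipschitz, $T$ and $J$ are constants, and $1/\mu=\mathrm{poly}(d)$. Inverse-polynomial precision therefore changes every signal and the final loss by $o(1)$. Because of the channel noise, it changes the law of the sign bits by $o(1)$ in total variation. So the protocol has an efficient implementation.

Fix an efficient sequence of admissible instances. A polynomial-size circuit can take the label bits as input, simulate the protocol to this precision, and accept if its estimate of $F(\hat w)-F^*$ is at most $5\Delta/12$. An approximation of $F^*$ is hard-wired. On uniform bits the circuit accepts with probability at least $7/8-o(1)$, so the same holds on pseudorandom bits. For large $d$, acceptance implies a gap of at most $\Delta/2$. The protocol is sound.

\emph{(b)$\Rightarrow$(c).} Take $\delta=1/4$.

\emph{(c)$\Rightarrow$(a).} Suppose that (c) holds and one-way functions do not exist. Lemma~\ref{lem:ref} gives an efficiently samplable $\QQ$ with $I=O(\log d)$. Fix an integer $C_0$ such that $B=C_0\lceil\log_2d\rceil\ge I+1$ for large $d$. Put $\alpha=\sqrt{8B/d}$ and
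\[
H=8B\lceil R\rceil,\qquad\varsigma=8H,\qquad\lambda=\lceil4\sqrt{D+B}\,\rceil .
\]
Since $D=o(d/\log^3d)$,
\begin{equation}\label{eq:small}
\alpha\lambda\varsigma=O\big(\sqrt{B^3(D+B)/d}\,\big)\to0 .
\end{equation}

\emph{Step 1: the function to invert.} Let $[x]$ denote $x$ with its entries rounded to multiples of $1/d$, so that $\|[x]-x\|\le1$. Say that a string $s$ \emph{explains} a vector $x$ if $W(s)\ne0$ and $x^\top W(s)\ge\lambda\|W(s)\|$.

Consider the following experiment. Draw $s\sim\QQ$, $t$ uniform on $[1,2]$, and $g$, independently. Form
\[
x=[W(s)/\varsigma+\sqrt t\,g].
\]
Output $x$ if $s$ explains $x$, and $\bot$ otherwise.

A polynomial-time algorithm simulates this experiment within total variation $2^{-d}$ and performs the last test exactly. Let it use $l(d)\ge d$ coins, with $l(\cdot)$ an increasing polynomial. Let $\phi$ map coins to output. On an input of any length, $\phi$ uses the largest $d$ for which it has enough coins and ignores the rest.

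By the second fact, for infinitely many $d$ a circuit of size $\mathrm{poly}(d)$ inverts $\phi$ with failure probability at most $d^{-C_1}$. We choose $C_1$ so that $4(d^{-C_1}+2^{-d})\le e^{-8B}$ for large $d$. Fix a large $d$ of this kind. For $x\in\mathbb R^d$, let $A(x)=1$ if the circuit, run on $[x]$, returns a preimage of $[x]$. Let $A(x)=0$ otherwise, including when $[x]$ is too long to be an output of $\phi$. If $A(x)=1$, then some string explains $[x]$.

\emph{Step 2: smoothing.} Define
\[
\textstyle S(x)=\int_1^2\E A(x+\sqrt t\,g)\,dt\in[0,1].
\]
The integrand is smooth in $x$. Its gradient is $t^{-1/2}\E[Ag]$, and its Hessian is $t^{-1}\E[A\cdot(gg^\top-\mathbf I_d)]$, with $A$ evaluated at $x+\sqrt t\,g$. For symmetric $Z$ we have $\operatorname{Var}(g^\top Zg)=2\|Z\|_{\rm F}^2$. Cauchy--Schwarz therefore gives
\[
\|\nabla S\|\le1,\qquad\|\nabla^2S\|_{\rm F}\le\sqrt2 .
\]
By the heat equation, the trace integrates exactly:
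\[
\tr\nabla^2S(x)=2\E A(x+\sqrt2g)-2\E A(x+g)\in[-2,2].
\]
Now set
\[
P(w)=2H\big(S(w/\varsigma)-S(0)\big)+\sqrt{H^2+\alpha^2\|w\|^2}-H .
\]
Then $P(0)=0$ and $\|\nabla P\|\le1/4+\alpha\le1/2$. The Hessian of the first term has Frobenius norm and absolute trace at most $4H/\varsigma^2\le1/R$. The Hessian of the square root is positive semidefinite, with trace at most $d\alpha^2/H\le1/R$. Since $2/R\le\kappa/(8R)$, $P$ is a penalty.

\emph{Step 3: $S$ is small at the origin.} For a unit vector $v$ and $t\le2$,
\begin{equation}\label{eq:tail}
\PP(\sqrt t\,v^\top g\ge\lambda-1)\le e^{-(\lambda-1)^2/4}\le e^{-2(D+B)}.
\end{equation}
A union bound over the $2^D$ strings gives $S(0)\le e^{-2B}$. Hence $2HS(0)\le R/8$ for large $d$.

\emph{Step 4: $S$ is large at most long outputs.} Call $s$ \emph{long} if $\|W(s)\|\ge2\lambda\varsigma$. Call it \emph{bad} if it is long and $S(W(s)/\varsigma)<1/2$. By \eqref{eq:tail}, a long $s$ explains its own $x$ except with probability at most $e^{-2B}\le1/4$. Given a bad $s$, the experiment therefore outputs a vector on which the inverter fails with probability at least $1/4$. It follows that
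\[
\QQ(\text{bad})\le4(d^{-C_1}+2^{-d})\le e^{-8B}.
\]

\emph{Step 5: conclusion.} If $s$ is long and not bad, then
\[
P(W(s))\ge H-R/8+\alpha\|W(s)\|-H .
\]
If $s$ is not long, then $P(W(s))\ge-R/8$, while $\alpha\|W(s)\|\le R/8$ by \eqref{eq:small}. So \eqref{eq:block} holds for every $s$ that is not bad. Lemma~\ref{lem:pen} gives an admissible instance on which the protocol does not succeed. The fact that this instance contains the inverter causes no difficulty, because Lemma~\ref{lem:ref} uses one $\QQ$ for all instances.

Hard-wire $u$, the inverter and approximations of the constants. Sampling estimates $S$ within $1/N$ by a randomized circuit of size $\mathrm{poly}(d,N)$, with failure probability below the reciprocal of the number of inputs. Fixing the coins makes the circuit deterministic. Since $H=O(\log d)$ and $\psi$ is Lipschitz, the local losses are efficient. Use zero losses for all other $d$. The protocol then fails infinitely often on an efficient sequence of admissible instances, which contradicts soundness. \qed

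For the trace-norm statement in Remark~\ref{rem:small}, take $\varsigma=8H\lceil d^{1/4}\rceil$. The inequality $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_{\rm F}$ gives $\|\nabla^2P\|_*\le2/R$, and so $\|\nabla^2F\|_*\le17M\le L$ by \eqref{eq:hess}. Condition \eqref{eq:small} becomes $\alpha\lambda\varsigma\to0$ for this $\varsigma$, which holds when $D=o(\sqrt d/\log^3d)$. The rest of the proof is unchanged.

\end{document}
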